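\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}^\star}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\Cset}{\mathcal{C}}
\newcommand{\Nset}{\mathcal{N}}
\newcommand{\half}{\tfrac12}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}

\title{The Best Regret Achievable in Polynomial Time\\ in Online Classification with Paid Stochastic Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online classification with experts whose accuracies are unknown Lipschitz functions of what they are paid. Earlier work competes, in time exponential in the number of experts, with an upper bound on the cost of a learner who knows these functions. We compete with that cost itself and determine what efficient learners can achieve. With polylogarithmically many experts, the minimax regret over $T$ rounds is $\widetilde\Theta(T^{2/3})$, while the best regret achievable in polynomial time is $T\exp(-\Theta((\ln\ln T)^2))$. The algorithm is unconditional, and the matching lower bound assumes the randomized Exponential Time Hypothesis. Under the same hypothesis, choosing a paid jury whose Bayes error is within $\eps$ of the best has time complexity $\exp\big(2^{\Theta(\sqrt{\ln(1/\eps)})}\big)$, up to a polynomial in the input size. Behind both results is a sharp count: sums of at most $n$ random signs with weights in $\{1,\dots,n\}$ have metric entropy $2^{\Theta(\sqrt{\ln n})}$ at total variation distance $1/n$.
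\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the model of paid stochastic experts of \citet{vdh23}. In every round a learner pays $c_j\in[0,1]$ to each of $K$ experts. Expert $j$ then reports a binary label, which is correct with probability $p_j(c_j)$, independently of the other reports. The learner combines the reports into a prediction and sees the true label. Its cost is the number of mistakes plus $\lambda$ times the total payment. The \emph{productivity functions} $p_j$ are $L$-Lipschitz and unknown.

The goal is to do as well as a learner who knows $p=(p_1,\dots,p_K)$. Let $B(q)$ be the error probability of the Bayes-optimal vote among experts with accuracies $q\in[0,1]^K$, and write $p(c)=(p_j(c_j))_{j\le K}$. The informed learner has cost per round
\[
\OPT(p)=\min_{c\in[0,1]^K}\Big\{B(p(c))+\lambda\sum_{j=1}^K c_j\Big\},
\]
and we measure performance by the regret
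\begin{equation}\label{eq:regret}
R_T=\E\sum_{t=1}^T\Big(\one[\hat y_t\ne y_t]+\lambda\sum_{j=1}^K c_{t,j}\Big)-T\,\OPT(p).
\end{equation}

\citet{vdh23} replace $B(q)$ in the benchmark by the surrogate $\Phi(q)=\exp(-2\sum_j(q_j-\half)^2)$ and obtain regret $\widetilde\scO(K^2\sqrt T)$. Their algorithm searches a $K$-dimensional grid of payments, and they ask whether an efficient algorithm can offer similar guarantees. The surrogate is always at least twice the Bayes error, so a small regret against it is compatible with $R_T$ growing linearly. This leaves open whether an efficient learner can match the informed one, and at what rate. We determine this rate.

\begin{theorem}\label{th:main}
There are absolute constants $a,c,C>0$ such that the following holds for $L=1$, $K=\lceil(\ln T)^a\rceil$ and $\lambda=1/K$.
\begin{enumerate}
\item[(i)] With no limit on running time, the minimax regret is $\widetilde\Theta(T^{2/3})$.
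\item[(ii)] A learner running in time $\poly(T)$ has $R_T\le Te^{-c(\ln\ln T)^2}$ on every instance, for all large $T$.
\item[(iii)] Under the randomized Exponential Time Hypothesis, every learner running in time $\poly(T)$ has, for infinitely many $T$, an instance with $R_T\ge Te^{-C(\ln\ln T)^2}$.
\end{enumerate}
\end{theorem}

Efficient learners can therefore have vanishing average regret, but cannot have regret $\poly(K,L,1/\lambda)\,T^{1-\delta}$ for any fixed $\delta>0$. Our upper bound applies to all $K$, all $L$ and all $\lambda\le1$ (Theorem~\ref{th:upper}). The lower bound needs only productivity functions that increase linearly and then stay constant.

The difficulty lies in an offline problem. In the \emph{selection problem}, each expert has a finite menu of pairs (price, accuracy), and we pick one pair from each menu. The \emph{penalized} form minimizes Bayes error plus total price. The \emph{budgeted} form minimizes Bayes error subject to a bound on the total price. Menus of the form $\{(0,\half),(\kappa_j,q_j)\}$, where an expert is either hired or not, give the \emph{jury selection} problem.

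\begin{theorem}\label{th:offline}
There are absolute constants $c,C>0$ such that both forms of the selection problem can be solved within additive error $\eps\in(0,\half)$ in deterministic time
\[
\poly(\textnormal{input size})\cdot\exp\big(2^{C\sqrt{\ln(1/\eps)}}\big).
\]
Under the randomized Exponential Time Hypothesis, no randomized algorithm achieves this for either form with $c$ in place of $C$, even for jury selection.
\end{theorem}

The optimal dependence on $1/\eps$ is thus larger than every quasi-polynomial and smaller than $\exp(\eps^{-\delta})$ for every $\delta>0$. To see where it comes from, note that the Bayes error is governed by the law of a weighted sum of random signs. To accuracy $\eps$, such a law can hide a random vector of dimension about $s=\sqrt{\ln(1/\eps)}$, written in base $2^{\Theta(s)}$, whose moments matter up to order about $s$. There are $2^{\Theta(s)}$ such moments. For the upper bound we show that these moments and a short list of exceptional weights always determine the law approximately, so a dynamic program can track it. For the lower bound we encode a matching problem in the moments and set prices so that any mismatch is penalized.

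\subsection{Related Work}

The model, and the use of optimistic accuracy estimates on a grid of payments, are due to \citet{vdh23}. They also point out that with a single expert the problem contains Lipschitz bandits, whose minimax rate is $T^{2/3}$ \citep{kleinberg04,slivkins19}. Part (i) of Theorem~\ref{th:main} follows these standard lines and serves as the point of comparison for parts (ii) and (iii). \citet{merlis26} and \citet{kim26} obtain optimal rates for linear and logistic regression with paid features. In their models the learner chooses one payment per round, so the combinatorial problem studied here does not arise.

Jury selection was introduced by \citet{cao12} for the majority vote. \citet{zheng15} consider the Bayes vote, prove that the exact problem is NP-hard, and give heuristics. Hardness of exact optimization does not constrain regret, since it is compatible with a fully polynomial approximation scheme. Indeed, \emph{evaluating} the Bayes error amounts to computing a total variation distance between product distributions, for which such a scheme exists \citep{feng24}.

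Optimizing a function of a sum of independent variables is a central topic in stochastic combinatorial optimization. \citet{li11} and \citet{li13} give additive approximation schemes with running times exponential in a power of $1/\eps$. A dependence of this kind would only allow $\eps=1/\mathrm{polylog}(T)$ in time $\poly(T)$. For stochastic knapsack, \citet{de18} obtains quasi-polynomial dependence when the summands share a support of constant size, and time $K^{\widetilde\scO(1/\eps^2)}$ for a class that includes arbitrarily weighted signs. The quasi-polynomial results use moment matching theorems for sums with a common small support; see \citet{dp15} and \citet{dks16}. In our problem the number of distinct weights is polynomial in $1/\eps$, and those theorems do not give useful bounds.

Our proofs borrow several ideas. We expand the logarithm of a Fourier transform on its effective support, and build a cover one summand at a time, as in \citet{dks16}. We describe that support by a quadratic level set, following \citet{halasz77}, and span it by a dissociated set, following \citet{chang02}. Discarding a few weights to expose a low-dimensional structure is the theme of inverse Littlewood--Offord theory \citep{tao09}. Finally, \citet{ggg16} prove hardness of matching univariate power sums over large fields. We need a multivariate problem with much smaller numbers, and give a direct reduction.

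\section{Preliminaries}\label{sec:prelim}

The labels $y_1,\dots,y_T\in\{-1,1\}$ are arbitrary and fixed in advance. In round $t$ the learner chooses $c_t\in[0,1]^K$ and receives $Z_t\in\{-1,1\}^K$. Given the past and $c_t$, the events $\{Z_{t,j}=y_t\}$ are independent and have probabilities $p_j(c_{t,j})$. The learner predicts $\hat y_t$ and observes $y_t$. It knows $T\ge2$, $K$ and $\lambda\in(0,1]$. Running time is the worst-case total over all rounds on a randomized Turing machine. All inputs and payments are rational, and we suppress polynomial factors in the bit length of $\lambda$.

Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs. For $z\in\{-1,1\}^K$ let $P_q(z)=\prod_j\frac{1+(2q_j-1)z_j}{2}$, so that the advice $z$ has probability $P_q(yz)$ when the label is $y$. Then
\[
B(q)=\half\sum_z\min\{P_q(z),P_q(-z)\}.
\]
Let $f_q(z)$ be the sign of $P_q(z)-P_q(-z)$, with ties broken by a fair coin. This is the weighted vote of \citet{nitzan82}, with weights $w(q_j)=\half\ln\frac{q_j}{1-q_j}$. The following facts are standard. All lemmas are proved in the Appendix.

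\begin{lemma}\label{lem:bayes}
\begin{enumerate}
\item[(a)] If the label is uniform and the accuracies are $q$, every rule errs with probability at least $B(q)$. If the accuracies are $q'$, then for either label $f_q$ errs with probability at most $B(q)+\|q-q'\|_1$. In particular, $|B(q)-B(q')|\le\|q-q'\|_1$.
\item[(b)] $B$ is concave in each coordinate, invariant under $q_j\mapsto1-q_j$, and nonincreasing in $|q_j-\half|$.
\item[(c)] For $q\in(0,1)^K$ and $w_j=w(q_j)$,
\begin{equation}\label{eq:bayes}
B(q)=\frac{\E\exp\big(-|\sum_j\sigma_jw_j|\big)}{2\prod_j\cosh w_j}.
\end{equation}
\end{enumerate}
\end{lemma}

Since $1/\cosh w_j=\sqrt{1-4(q_j-\half)^2}$, equation~\eqref{eq:bayes} gives the inequality $B\le\Phi/2$ mentioned above.

The product formula for the cosine gives, for $|y|<\pi/2$,
\begin{equation}\label{eq:logcos}
-\ln\cos y=\sum_{k=2,4,\dots}\gamma_ky^k,\qquad
\gamma_k=\frac2k\Big(\frac2\pi\Big)^k\sum_{l\ge0}(2l+1)^{-k}\in\Big[4^{-k},\frac1k\Big].
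\end{equation}
We also use $-\ln\cos y\ge y^2/2$ in this range, and $-\ln\cos y\le y^2$ for $|y|\le1$.

The randomized Exponential Time Hypothesis (rETH) states that for some $\delta>0$ no bounded-error algorithm decides 3-SAT on $n$ variables in time $\scO(2^{\delta n})$; see \citet{ip01}. An instance of \emph{three-dimensional matching} (3DM) of size $m$ consists of disjoint $m$-element sets $E_1,E_2,E_3$ and a family of triples in $E_1\times E_2\times E_3$. It is a yes-instance if some subfamily covers every element exactly once. As 3DM is NP-complete \citep{karp72}, rETH implies the following, which is all we use:
\begin{equation}\label{eq:hyp}
\text{for some $\beta\in(0,1)$, no bounded-error algorithm decides 3DM in time $\exp(\scO(m^\beta))$.}
\end{equation}

\section{Algorithm}\label{sec:alg}

Our learner, LCB-BAYES, is given in Algorithm~\ref{alg:online}. It uses the grid $\Cset=\{0,\frac1N,\dots,\frac{N-1}N\}$ with $N=\lceil T^{1/3}\rceil$. Let $n_{t,j}(c)$ be the number of rounds before $t$ in which expert $j$ was paid $c$. Let $\hat p_{t,j}(c)$ be the fraction of these rounds in which the expert was correct, or $\half$ if there were none. Let $r_{t,j}(c)$ be $\sqrt{2\ln(KT)/\max\{1,n_{t,j}(c)\}}$, rounded up to a multiple of $1/T$.

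\begin{algorithm}[ht]
\caption{LCB-BAYES}\label{alg:online}
\begin{algorithmic}[1]
\REQUIRE Accuracy $\eps\in(0,\half)$
\FOR{$t=1,\dots,T$}
\STATE For $j\in[K]$ and $c\in\Cset$, set $\bar p_{t,j}(c)=\min\{1,\ \half+|\hat p_{t,j}(c)-\half|+r_{t,j}(c)\}$
\STATE Obtain $c_t$ by running SELECT with accuracy $\eps$ on the menus $\{(\lambda c,\bar p_{t,j}(c)):c\in\Cset\}$, in penalized form
\STATE Pay $c_t$, receive $Z_t$, and predict $\hat y_t=f_q(Z_t)$ for $q=\hat p_t(c_t)$
\STATE Observe $y_t$ and update the estimates
\ENDFOR
\end{algorithmic}
\end{algorithm}

The subroutine SELECT is a dynamic program whose state summarizes the right-hand side of~\eqref{eq:bayes}. Let $n=\lceil C_0/\eps\rceil$ for a large absolute constant $C_0$, and replace each accuracy $q$ by $\max\{q,1-q\}$. Call an option \emph{weak} if $q\le\half+\frac1n$, \emph{decisive} if $q\ge1-\frac1n$, and \emph{regular} otherwise. A weak option has $w(q)\le3/n$. A regular option has $2/n\le w(q)\le\ln n$, and we fix an integer $a(q)\in[n^5]$ within distance $1$ of $n^4w(q)$.

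For a law $\mu$ on $\Z$, let $\mu\oplus a$ be the law obtained by adding an independent copy of $\sigma_1a$. We build lists of laws $\Nset_0,\dots,\Nset_{n^3}$, starting with the point mass at zero as the only member of $\Nset_0$. For each $\mu\in\Nset_k$ and $a\in[n^5]$ in turn, we compute $\mu\oplus a$ exactly and append it to $\Nset_{k+1}$, unless that list already has a member within total variation distance $n^{-5}$ of it. We let $\mathrm{next}_k(\mu,a)$ be the appended law or that member.

A \emph{state} is either an absorbing symbol $\bot$ or a tuple $(k,\mu,A,V)$ with $\mu\in\Nset_k$. Initially $k=A=V=0$. An option of accuracy $q$ changes a tuple as follows.
\begin{itemize}
\item A decisive option, or a regular option when $k=n^3$, leads to $\bot$.
\item Any other regular option replaces $(k,\mu)$ by $(k+1,\mathrm{next}_k(\mu,a(q)))$ and adds $\ln\cosh w(q)$ to $A$.
\item A weak option adds $\ln\cosh w(q)$ to $A$ and $w(q)^2$ to $V$.
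\end{itemize}
Each increment of $A$ or $V$ is first rounded, with error at most $1/(Kn^2)$, to a nonnegative multiple of $1/(Kn^2)$. The \emph{value} of $\bot$ is $0$, and the value of $(k,\mu,A,V)$ is
\[
\half e^{-A}\,\E\exp\big(-|n^{-4}X+\sqrt V\,Y|\big),
\]
where $X\sim\mu$ and $Y$ is an independent standard Gaussian.

SELECT processes the menus in order and keeps a cheapest partial selection for each reachable state. It then computes the values of the final states within $1/n$. In penalized form it returns a stored selection minimizing value plus price. In budgeted form it returns a stored selection of least value among those within the budget.

\section{Analysis}\label{sec:analysis}

We first bound the number of states, then show that the states retain enough information, and finally bound the regret.

\medskip\noindent{\bf Step 1: Count the laws of weighted sums of signs.}
Consider the laws of the sums $\sum_{j=1}^k\sigma_ja_j$ with $k\le n$ and $a_j\in[n]$. Let $\mathcal P(n)$ be the largest number of such laws whose pairwise total variation distances all exceed $1/n$. There are $2^{\Theta(n)}$ multisets of weights, but far fewer distinguishable laws.

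\begin{lemma}\label{lem:entropy}
As $n\to\infty$, $\ \ln\mathcal P(n)=2^{\Theta(\sqrt{\ln n})}$.
\end{lemma}

For the upper bound, let $s\approx\sqrt{\ln n}$. A cyclic group of order $2^{s^2}$ cannot contain more than $s$ elements that satisfy no nontrivial linear relation with coefficients up to $2^s$. Hence all relevant frequencies of the sum are rational combinations of $s$ basic ones. For all but $2^{\scO(s)}$ of the weights, the phases at the relevant frequencies are so small that these modular relations hold over the reals. Such small phases also let us truncate~\eqref{eq:logcos} at degree $s$. What remains is a polynomial of degree $s$ in $s$ variables, which has at most $4^s$ coefficients.

\medskip\noindent{\bf Step 2: Show that SELECT is accurate.}
The members of $\Nset_k$ are pairwise more than $n^{-5}$ apart, so $|\Nset_k|\le\mathcal P(n^5)$. Only regular options change $\mu$, and they do so at most $n^3$ times. This keeps $K$ out of the exponent.

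\begin{lemma}\label{lem:select}
The Bayes error of every selection is within $\scO(1/n)$ of the value of its final state. SELECT solves both forms of the selection problem within $\eps$ in time $\poly(\textnormal{input size})\exp\big(2^{\scO(\sqrt{\ln(1/\eps)})}\big)$.
\end{lemma}

This is the first half of Theorem~\ref{th:offline}.

\medskip\noindent{\bf Step 3: Bound the cost of one round.}
Let $\Lambda_t$ be the event that $|\hat p_{t,j}(c)-p_j(c)|\le r_{t,j}(c)$ for all $j\in[K]$ and $c\in\Cset$.

\begin{lemma}\label{lem:round}
The event $\Lambda_t$ fails with probability at most $2/(K^3T^2)$. On $\Lambda_t$, the expected cost of round $t$ given the past is at most
\[
\OPT(p)+\eps+\frac{KL}N+2\sum_{j=1}^Kr_{t,j}(c_{t,j}).
\]
\end{lemma}

\noindent{\bf Step 4: Add up the rounds.}
For each $j$, the Cauchy--Schwarz inequality gives $\sum_t\max\{1,n_{t,j}(c_{t,j})\}^{-1/2}\le N+2\sqrt{NT}$. A round costs at most $1+K$, so the rounds in which $\Lambda_t$ fails contribute $\scO(1)$ in expectation. Lemmas~\ref{lem:select} and~\ref{lem:round} now give the general upper bound.

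\begin{theorem}\label{th:upper}
For all $K$, $L$, $\lambda\in(0,1]$ and $\eps\in(0,\half)$, LCB-BAYES runs in time $\poly(K,T)\exp\big(2^{\scO(\sqrt{\ln(1/\eps)})}\big)$ and satisfies
\[
R_T\le\eps T+\scO\Big(K\big(L+\sqrt{\ln(KT)}\big)T^{2/3}\Big).
\]
\end{theorem}

Take $\eps=\exp(-2c(\ln\ln T)^2)$. If $c$ is small enough, then $2^{\scO(\sqrt{\ln(1/\eps)})}\le\ln T$ and the running time is polynomial. This proves Theorem~\ref{th:main}(ii). Taking $\eps=T^{-1/3}$ proves the upper bound in Theorem~\ref{th:main}(i), with running time $\poly(K)\exp\big(2^{\scO(\sqrt{\ln T})}\big)$.

\section{Lower Bounds}\label{sec:lower}

We reduce 3DM of size $m$ to estimating $\OPT$ with $\poly(m)$ experts and accuracy $\exp(-\scO(\ln^2m))$. Assume that $m$ exceeds a sufficiently large constant. Let $D$ be the smallest odd integer with $2^D\ge m$. In this section and its proofs we set
\begin{gather*}
d=6D+2,\qquad n=2^{3d},\qquad\theta=2^{-12d},\qquad Q=(d/\theta)^2,\qquad b=5Q,\\
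\Gamma=2^{-15d}\theta^{2D+2}Q^{-d/2}.
\end{gather*}
Thus $n$, $Q$ and $b$ are polynomial in $m$, while $b^d$ and $1/\Gamma$ are $2^{\scO(d^2)}$.

\medskip\noindent{\bf Step 1: Encode a matching in low-order moments.}
Number the coordinates $0,\dots,d-1$, and split $I=\{1,\dots,6D\}$ into three blocks of size $2D$. Give each element $e\in E_i$ its own $D$-element subset $S_e$ of block $i$. This is possible because $\binom{2D}D\ge m$. For a triple $\tau$ of the instance, let $S_\tau=\bigcup_{e\in\tau}S_e$. Then
\begin{equation}\label{eq:incidence}
S_e\subseteq S_\tau\quad\Longleftrightarrow\quad e\in\tau.
\end{equation}
For $S\subseteq I$, let $S^-$ and $S^+$ be the indicator vectors in $\{0,1\}^d$ of $S\cup\{d-1\}$ and $S\cup\{0,d-1\}$. We call these vectors \emph{types}. Each type $v$ has a supply $\bar x_v$ and a reference count $x^0_v$. With $H=m2^{6D}$, they are as follows.
\begin{center}
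\begin{tabular}{lcc}
\hline
type $v$ & $\bar x_v$ & $x^0_v$\\
\hline
$S_\tau^+$ for a triple $\tau$ & $1$ & $0$\\
$S_e^+$ for an element $e$ & $0$ & $1$\\
any other $S^+$ with $|S|\le D$, and every $S^-$ & $2H$ & $H$\\
all remaining types & $0$ & $0$\\
\hline
\end{tabular}
\end{center}
A \emph{jury} is an integer vector $x$ with $0\le x\le\bar x$. The reference $x^0$ is not a jury, and we will ask whether some jury can imitate it. Note that $\sum_v\max\{\bar x_v,x^0_v\}\le2^{13D+2}\le n$. For $\alpha\in\mathbb R^d$ with $\|\alpha\|_1\le1/n$, define
\[
g_x(\alpha)=\sum_v(x_v-x_v^0)\ln\cos(2\langle\alpha,v\rangle).
\]
We have $|g_x(\alpha)|\le n(2/n)^2\le1$. The Taylor coefficients of $g_x$ are multiples of the differences between the moments of $x$ and $x^0$.

\begin{lemma}\label{lem:moments}
\begin{enumerate}
\item[(a)] In a yes-instance, some jury $x$ satisfies $|g_x(\alpha)|\le4n|\alpha_0|(2\|\alpha\|_1)^{D+2}$ whenever $\|\alpha\|_1\le1/n$.
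\item[(b)] In a no-instance, for every jury $x$ the average of $|g_x|$ over $[-\theta/d,\theta/d]^d$ is at least $2^{-2d-1}\theta^{D+1}$.
\end{enumerate}
\end{lemma}

\noindent{\bf Step 2: Turn types into weights.}
An expert of type $v$ has weight $\omega_v=2\sum_iv_ib^i$. For each $i=0,\dots,d-1$ we add $2Q$ \emph{free} experts of weight $b^i$. Let $\Sigma_x$ be the sum, with independent uniform signs, of the weights of the free experts and of $x_v$ copies of each $\omega_v$. This sum is an even integer.

For $u\in[-\frac\pi2,\frac\pi2)$, define $\alpha(u)\in[-\frac\pi2,\frac\pi2)^d$ by $\alpha_i(u)\equiv b^iu\pmod\pi$. In particular, $\alpha_0(u)=u$. Then $\E\cos(u\Sigma_x)=\phi_x(\alpha(u))$, where
\[
\phi_x(\alpha)=\prod_{i=0}^{d-1}(\cos\alpha_i)^{2Q}\prod_v\big(\cos2\langle\alpha,v\rangle\big)^{x_v}.
\]
We write $\phi_0$ for $\phi_{x^0}$. Inside integrals over $u$, functions of $\alpha$ are evaluated at $\alpha(u)$. Integrating the Fej\'er kernel gives, for every even integer $k$,
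\begin{equation}\label{eq:fejer}
|k|=\frac1\pi\int_{-\pi/2}^{\pi/2}\frac{1-\cos ku}{\sin^2u}\,du,
\qquad\text{and hence}\qquad
\E|\Sigma_x|=\frac1\pi\int_{-\pi/2}^{\pi/2}\frac{1-\phi_x}{\sin^2u}\,du.
\end{equation}
The free experts make $\phi_x$ negligible outside $G=\{u:\|\alpha(u)\|_1\le1/n\}$. On $G$ we have $\phi_0>0$ and $\phi_x=\phi_0e^{g_x}$.

\medskip\noindent{\bf Step 3: Price each type at its marginal value.}
Define
\[
\rho_v=\frac1\pi\int_G\phi_0\,\frac{-\ln\cos(\omega_vu)}{\sin^2u}\,du,
\qquad
F(x)=\sum_v\rho_vx_v-\E|\Sigma_x|.
\]
These prices cancel the term of $\phi_0e^{g_x}$ that is linear in $g_x$. By~\eqref{eq:fejer},
\begin{equation}\label{eq:bregman}
F(x)-F(x^0)=J(x)+\frac1\pi\int_{G^c}\frac{\phi_x-\phi_0}{\sin^2u}\,du,
\qquad
J(x)=\frac1\pi\int_G\phi_0\,\frac{e^{g_x}-1-g_x}{\sin^2u}\,du.
\end{equation}
The quantity $J(x)$ is comparable to a weighted integral of $g_x^2$. The factor $|\alpha_0|$ in Lemma~\ref{lem:moments}(a) offsets the large weight near $u=0$, which is why types come in pairs.

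\begin{lemma}\label{lem:gap}
In a yes-instance, some jury has $F(x)\le F(x^0)+2\Gamma$. In a no-instance, every jury has $F(x)\ge F(x^0)+20\Gamma$.
\end{lemma}

\noindent{\bf Step 4: Build the productivity functions.}
We give a hired expert of weight $\omega$ the accuracy $\half(1+\eta\omega)$ for a small $\eta$. The Bayes error is then $\half-\frac\eta2\E|\Sigma_x|$ to first order. Accuracy grows linearly with payment until the price is reached. Since $B$ is concave in each coordinate, partial payments do not help.

\begin{lemma}\label{lem:reduction}
There is an absolute constant $C_1$ with the following property. Given a 3DM instance of size $m$ and an integer $K\ge m^{C_1}$, one can compute in time $\poly(K)e^{C_1\ln^2m}$ productivity functions $p_1,\dots,p_K$ and rationals $V^\star$ and $\zeta\ge e^{-C_1\ln^2m}/K$ such that, for $\lambda=1/K$,
\[
\OPT(p)\le V^\star\ \text{ in a yes-instance},\qquad\OPT(p)\ge V^\star+6\zeta\ \text{ in a no-instance}.
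\]
Each $p_j$ is $1$-Lipschitz, and is either constant or increases linearly from $\half$ and then stays constant. Moreover, $\OPT(p)$ is the optimum of a penalized jury selection instance computed within the same time.
\end{lemma}

\noindent{\bf Step 5: Simulate the learner.}
Run a learner on these functions with independent uniform labels. By Lemma~\ref{lem:bayes}(a), each round has expected cost at least $\OPT(p)$. If $R_T\le\zeta T$ for every label sequence, the expected average cost therefore lies in $[\OPT(p),\OPT(p)+\zeta]$. The average cost of a run lies in $[0,2]$, so $\scO(\zeta^{-2})$ independent runs estimate its expectation within $2\zeta$ with probability at least $0.9$. This decides the 3DM instance. The advice can be sampled from fair bits with negligible total error and polynomial overhead.

\begin{theorem}\label{th:lower}
Assume~\eqref{eq:hyp}. Then Theorem~\ref{th:main}(iii) and the second half of Theorem~\ref{th:offline} hold. Moreover, for all $k,\delta>0$ there is $c'>0$ such that no learner with running time $\poly(K)\exp\big(2^{c'\sqrt{\ln T}}\big)$ guarantees $R_T=\scO(K^kT^{1-\delta})$ for $L=1$ and $\lambda=1/K$.
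\end{theorem}

\begin{proof}
For Theorem~\ref{th:main}(iii), fix an integer $a\ge C_1/\beta$. Given $m$, set $T=\lceil\exp(m^\beta)\rceil$ and $K=\lceil(\ln T)^a\rceil\ge m^{C_1}$. As $K=\poly(m)$ and $\ln\ln T\ge\beta\ln m$, we have $\zeta\ge e^{-C(\ln\ln T)^2}$ for a constant $C$. A polynomial-time learner with $R_T\le Te^{-C(\ln\ln T)^2}$ on all instances, for all large $T$, would thus decide 3DM in time $\exp(\scO(m^\beta))$. This contradicts~\eqref{eq:hyp}.

For the last claim, take $K=\lceil m^{C_1}\rceil$ and $T=\lceil\exp(C'\ln^2m)\rceil$, with $C'$ so large that $K^kT^{-\delta}=o(\zeta)$. For small $c'$ the simulation again takes time $\exp(\scO(m^\beta))$.

For Theorem~\ref{th:offline}, take $K=\lceil m^{C_1}\rceil$ and $\eps=\zeta$. A solver for the penalized form returns a candidate of cost at most $\OPT(p)+\zeta$. An optimal jury has total price at most $\half$. Running a solver for the budgeted form with every budget in $[0,1]$ that is a multiple of $\zeta$ therefore gives a list containing a candidate of cost at most $\OPT(p)+2\zeta$. Only one of these calls needs to succeed, since no candidate costs less than $\OPT(p)$. The cost of a candidate can be evaluated within $\zeta$ in time $\poly(K,1/\zeta)$, by rounding the weights in~\eqref{eq:bayes} and convolving. Either solver thus decides 3DM, in time $\exp(\scO(m^\beta))$ if $c$ is small enough.
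\end{proof}

The last claim shows that the running time with which LCB-BAYES attains $T^{2/3}$ regret is optimal up to the constant in the top exponent.

It remains to prove the lower bound in Theorem~\ref{th:main}(i). For bandits with arms in $[0,1]$ and Bernoulli rewards with a $1$-Lipschitz mean $f$, every algorithm has worst-case expected regret $\Omega(T^{2/3})$; see \citet{kleinberg04} and \citet[Chapter~4]{slivkins19}. For $\lambda\le\frac14$, set $p_1(c)=\half+\lambda c+\frac14f(c)$ and $p_j\equiv\half$ for $j>1$. These functions are $1$-Lipschitz, and the advice can be simulated from one reward of arm $c_{t,1}$. With uniform labels, round $t$ has expected cost at least $\half-\frac14\E f(c_{t,1})$, while $\OPT(p)=\half-\frac14\max f$. Hence $R_T=\Omega(T^{2/3})$ for some $f$ and some label sequence.

\section{Future Work}

We have determined, under rETH, the best regret that a polynomial-time learner can guarantee against the exact cost of an informed learner. The constants in the exponents do not match, and the exponent $a$ in Theorem~\ref{th:main} is large. The lower bound is therefore an asymptotic statement, and it does not conflict with the good performance of local search in the experiments of \citet{vdh23}. It would be interesting to find the smallest number of experts, and the smallest ratio $L/\lambda$, for which the gap appears.

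Our hard instances rely on finely tuned additive relations among the accuracies. Whether small random perturbations of the productivity functions allow regret $T^{1-\delta}$ in polynomial time is open. Another question is what replaces Lemma~\ref{lem:entropy} when there are more than two labels or when an expert's accuracy depends on the label.

\begin{thebibliography}{99}

\bibitem[Cao et~al.(2012)]{cao12}
Cao, C.~C., She, J., Tong, Y., and Chen, L. (2012). Whom to ask? Jury selection for decision making tasks on micro-blog services. \emph{PVLDB}, 5(11):1495--1506.

\bibitem[Chang(2002)]{chang02}
Chang, M.-C. (2002). A polynomial bound in Freiman's theorem. \emph{Duke Mathematical Journal}, 113(3).

\bibitem[Daskalakis and Papadimitriou(2015)]{dp15}
Daskalakis, C. and Papadimitriou, C. (2015). Sparse covers for sums of indicators. \emph{Probability Theory and Related Fields}, 162.

\bibitem[De(2018)]{de18}
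De, A. (2018). Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack. In \emph{SODA}. arXiv:1712.00918.

\bibitem[Diakonikolas et~al.(2016)]{dks16}
Diakonikolas, I., Kane, D.~M., and Stewart, A. (2016). The Fourier transform of Poisson multinomial distributions and its algorithmic applications. In \emph{STOC}.

\bibitem[Feng et~al.(2024)]{feng24}
Feng, W., Liu, L., and Liu, T. (2024). On deterministically approximating total variation distance. In \emph{SODA}.

\bibitem[Gandikota et~al.(2016)]{ggg16}
Gandikota, V., Ghazi, B., and Grigorescu, E. (2016). NP-hardness of Reed--Solomon decoding, and the Prouhet--Tarry--Escott problem. In \emph{FOCS}. arXiv:1611.03069.

\bibitem[Hal\'asz(1977)]{halasz77}
Hal\'asz, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. \emph{Periodica Mathematica Hungarica}, 8.

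\bibitem[Impagliazzo and Paturi(2001)]{ip01}
Impagliazzo, R. and Paturi, R. (2001). On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences}, 62(2).

\bibitem[Karp(1972)]{karp72}
Karp, R.~M. (1972). Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}.

\bibitem[Kim et~al.(2026)]{kim26}
Kim, S., Jang, K., and Yun, S.-Y. (2026). Beyond second-order information: Paid logistic regression with noisy features. arXiv:2610.12919.

\bibitem[Kleinberg(2004)]{kleinberg04}
Kleinberg, R. (2004). Nearly tight bounds for the continuum-armed bandit problem. In \emph{NIPS}.

\bibitem[Li and Deshpande(2011)]{li11}
Li, J. and Deshpande, A. (2011). Maximizing expected utility for stochastic combinatorial optimization problems. In \emph{FOCS}.

\bibitem[Li and Yuan(2013)]{li13}
Li, J. and Yuan, W. (2013). Stochastic combinatorial optimization via Poisson approximation. In \emph{STOC}. arXiv:1211.1149.

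\bibitem[Merlis et~al.(2026)]{merlis26}
Merlis, N., Jang, K., and Cesa-Bianchi, N. (2026). Online linear regression with paid stochastic features.

\bibitem[Nitzan and Paroush(1982)]{nitzan82}
Nitzan, S. and Paroush, J. (1982). Optimal decision rules in uncertain dichotomous choice situations. \emph{International Economic Review}, 23(2).

\bibitem[Slivkins(2019)]{slivkins19}
Slivkins, A. (2019). Introduction to multi-armed bandits. \emph{Foundations and Trends in Machine Learning}, 12(1--2).

\bibitem[Tao and Vu(2009)]{tao09}
Tao, T. and Vu, V. (2009). Inverse Littlewood--Offord theorems and the condition number of random discrete matrices. \emph{Annals of Mathematics}, 169(2).

\bibitem[Van der Hoeven et~al.(2023)]{vdh23}
Van der Hoeven, D., Pike-Burke, C., Qiu, H., and Cesa-Bianchi, N. (2023). Trading-off payments and accuracy in online classification with paid stochastic experts. In \emph{ICML}. arXiv:2307.00836.

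\bibitem[Zheng et~al.(2015)]{zheng15}
Zheng, Y., Cheng, R., Maniu, S., and Mo, L. (2015). On optimality of jury selection in crowdsourcing. In \emph{EDBT}.

\end{thebibliography}

\appendix
\section{PROOF DETAILS}

\begin{proof}[\bf Proof of Lemma~\ref{lem:bayes}]
(a) With a uniform label, any rule errs on advice $z$ with joint probability at least $\half\min\{P_q(z),P_q(-z)\}$, and $f_q$ attains this. As $f_q(-z)$ and $-f_q(z)$ have the same law, the error of $f_q$ is the same for both labels. Coupling the experts one at a time shows that $P_q$ and $P_{q'}$ are within total variation distance $\|q-q'\|_1$.

(b) Each $P_q(z)$ is affine in $q_j$, and a minimum of affine functions is concave. Replacing $z_j$ by $-z_j$ gives the invariance. A concave function symmetric about $\half$ is nonincreasing in the distance from $\half$.

(c) We have $P_q(z)=e^{\langle w,z\rangle}/\prod_j(2\cosh w_j)$. Substitute this into the definition of $B$.
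\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:entropy}]
\emph{Upper bound.} Let $n\ge2$, $M=n^3$ and $s=\lceil\sqrt{\log_2M}\rceil\ge2$. To each sequence $a$ of at most $n$ weights in $[n]$ we assign a signature of $2^{\scO(s)}$ bits. We then show that sequences with the same signature give laws within distance $1/n$.

For $\xi\in\Z_M$, let $h_j(\xi)\in(-\half,\half]$ be congruent to $a_j\xi/M$ modulo $1$. The variable $X_a=\sum_ja_j(1+\sigma_j)/2$ takes values in $\{0,\dots,M-1\}$, and its Fourier transform on $\Z_M$ is
\[
\psi_a(\xi)=\prod_je^{\mathrm i\pi h_j(\xi)}\cos(\pi h_j(\xi)).
\]
Let $\Xi_a=\{\xi:\sum_jh_j(\xi)^2\le s^2\}$. Outside $\Xi_a$ we have $|\psi_a(\xi)|\le e^{-\pi^2s^2/2}\le1/M$.

Call $U\subseteq\Z_M$ \emph{$R$-independent} if no nontrivial integer combination of its elements with coefficients in $[-R,R]$ is zero. The combinations with coefficients in $\{0,\dots,R\}$ are then distinct, so $(R+1)^{|U|}\le M$. If $U$ is a maximal $R$-independent subset of $\Xi_a$, every $\xi\in\Xi_a$ satisfies a relation
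\begin{equation}\label{eq:relation}
k_0\xi=\sum_{\chi\in U}k_\chi\chi\quad\text{in }\Z_M,\qquad1\le k_0\le R,\quad|k_\chi|\le R.
\end{equation}
Choose such maximal sets $U_1$ for $R=1$ and $U_2$ for $R=2^s$. Then $|U_1|\le s^2$ and $|U_2|\le s$. Let $\langle U_1\rangle$ be the set of combinations of $U_1$ with coefficients in $\{-1,0,1\}$. By~\eqref{eq:relation}, $U_2\subseteq\Xi_a\subseteq\langle U_1\rangle$.

Call an index $j$ \emph{light} if $|h_j(\chi)|\le2^{-3s}/s^2$ for all $\chi\in U_1$, and \emph{heavy} otherwise. Since $\sum_{\chi\in U_1}\sum_jh_j(\chi)^2\le s^4$, there are at most $s^82^{6s}$ heavy indices. The triangle inequality for the distance to the nearest integer gives
\begin{equation}\label{eq:light}
|h_j(\xi)|\le2^{-3s}\qquad\text{for all light $j$ and all }\xi\in\langle U_1\rangle.
\end{equation}

The signature consists of $\sum_ja_j$, the sets $U_1$ and $U_2$, the multiset of heavy weights, and the moments
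\[
\sum_{j\text{ light}}\ \prod_{\chi\in U_2}h_j(\chi)^{l_\chi},\qquad l\in\Z_{\ge0}^{U_2},\quad1\le\|l\|_1\le s.
\]
There are at most $\binom{2s}s\le4^s$ moments. Each is a multiple of $M^{-s}$ in $[-n,n]$, and so takes $\scO(s^3)$ bits. Each heavy weight takes $\scO(s^2)$ bits. The total length is $2^{\scO(s)}$.

Suppose that $a$ and $a'$ have the same signature. We claim that $|\psi_a(\xi)-\psi_{a'}(\xi)|\le2/M$ for every $\xi$. This is clear outside $\Xi_a\cup\Xi_{a'}$, so by symmetry let $\xi\in\Xi_a$. Fix a relation~\eqref{eq:relation} with $U=U_2$. Both $\xi$ and the elements of $U_2$ lie in $\langle U_1\rangle$, so~\eqref{eq:light} applies to them for the light indices of \emph{either} sequence. For such an index, $k_0h_j(\xi)-\sum_\chi k_\chi h_j(\chi)$ is an integer of absolute value at most $(s+1)2^s2^{-3s}<1$. Therefore
\[
h_j(\xi)=\sum_{\chi\in U_2}\frac{k_\chi}{k_0}h_j(\chi)\qquad\text{in }\mathbb R.
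\]
Expanding powers, we see that $\sum_{j\text{ light}}h_j(\xi)^k$ is the same for the two sequences whenever $1\le k\le s$.

By~\eqref{eq:logcos}, the product of the light factors of $\psi_a(\xi)$ is the exponential of
\[
\mathrm i\pi\sum_{j\text{ light}}h_j(\xi)-\sum_{k=2,4,\dots}\gamma_k\pi^k\sum_{j\text{ light}}h_j(\xi)^k.
\]
As $\pi2^{-3s}\le2^{-2s}$, the terms with $k>s$ have total absolute value at most $n2^{-2s^2}\le1/M$. The exponents for $a$ and $a'$ thus differ by at most $2/M$. They lie in the closed left half-plane, where the exponential is $1$-Lipschitz. The products of the heavy factors agree and have modulus at most $1$. This proves the claim.

By Parseval's identity and the Cauchy--Schwarz inequality, $X_a$ and $X_{a'}$ are within total variation distance $\half\sqrt M\cdot2/M\le1/n$. The same holds for the signed sums, because $\sum_j\sigma_ja_j=2X_a-\sum_ja_j$ and $\sum_ja_j$ is part of the signature. Hence $\ln\mathcal P(n)\le2^{\scO(s)}$.

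\emph{Lower bound.} Let $r$ be the largest even integer with $4^{2r(r+1)}\le n$, so that $r=\Theta(\sqrt{\ln n})$. For a family $\mathcal F$ of $r$-element subsets of $[2r]$, let $W_{\mathcal F}=\sum_{S\in\mathcal F}\sigma_S\one_S\in\Z^{2r}$. For $|S|=r$, the joint cumulant of the coordinates in $S$ equals $\one[S\in\mathcal F]$ times the $r$th cumulant of a sign. The latter is $\pm r!\gamma_r\ne0$. Distinct families therefore differ in some mixed moment of order at most $r$.

These moments are integers, and all coordinates are bounded by $4^r$ in absolute value. The laws of the vectors $W_{\mathcal F}$ are thus pairwise at distance at least $4^{-r^2}/2>1/n$. The map $y\mapsto\sum_{i=1}^{2r}y_i4^{(r+1)(i-1)}$ is injective on integer vectors with $\|y\|_\infty\le4^r$. It turns each $W_{\mathcal F}$ into a sum of at most $n$ signs with weights in $[n]$. Hence $\log_2\mathcal P(n)\ge\binom{2r}r\ge2^r$.
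\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:select}]
Suppose first that a selection ends in $\bot$. If it contains a decisive option, following that expert shows that $B\le1/n$. Otherwise it contains more than $n^3$ regular options. Then $\prod_j\cosh w_j\ge\half\sum_jw_j^2\ge2n$, and~\eqref{eq:bayes} gives $B\le1/n$.

Now suppose that it ends in $(k,\mu,A,V)$. Both $y\mapsto e^{-|y|}$ on $\mathbb R$ and $y\mapsto e^{-y}$ on $[0,\infty)$ are $1$-Lipschitz with values in $[0,1]$. Each of the following replacements therefore changes~\eqref{eq:bayes} by $\scO(1/n)$.
\begin{enumerate}
\item Replace $\sum_j\ln\cosh w_j$ by $A$. They differ by at most $n^{-2}$.
\item Replace each regular weight by $n^{-4}a(q_j)$. This moves the signed sum by at most $n^3\cdot n^{-4}$.
\item Replace the law of $\sum_{j\text{ regular}}\sigma_ja(q_j)$ by $\mu$. Convolution does not increase total variation distance, so by induction these laws are within $kn^{-5}\le n^{-2}$.
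\item Replace $\sum_{j\text{ weak}}\sigma_jw_j$ by $\sqrt{V'}\,Y$, where $V'=\sum_{j\text{ weak}}w_j^2$. A sum of independent centered variables $X_j$ with total variance $V'>0$ is within Wasserstein-1 distance $\sum_j\E|X_j|^3/V'$ of $\sqrt{V'}\,Y$ \textup{(}L.~Goldstein, Bounds on the constant in the mean central limit theorem, \emph{Annals of Probability} 38, 2010\textup{)}. Here this distance is at most $3/n$. If $V'=0$ nothing changes.
\item Replace $V'$ by $V$. We have $|\sqrt{V'}-\sqrt V|\le\sqrt{|V'-V|}\le1/n$.
\end{enumerate}
The result is the value of the state, which proves the first claim.

The next state depends only on the current state and the option, so the dynamic program finds a cheapest selection for every reachable final state. In particular, it stores a selection with the same final state as an optimal one and no larger price. In either form, its output is therefore within $\scO(1/n)\le\eps$ of optimal if $C_0$ is large enough.

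Each member of $\Nset_k$ is the exact law of a sum of $k\le n^3$ signs with weights in $[n^5]$. It has a description of size $\poly(n)$, and $|\Nset_k|\le\mathcal P(n^5)$. The entries $A$ and $V$ take $\poly(K,n)$ values. The value of a state is a sum of $\poly(n)$ one-dimensional Gaussian integrals, and can be computed within $1/n$ in time $\poly(K,n)$. The running time is thus polynomial in the input size, $n$ and $\mathcal P(n^5)$. Lemma~\ref{lem:entropy} completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:round}]
For each pair $(j,c)$, the successive observations of correctness can be drawn in advance as an i.i.d.\ sequence. Hoeffding's inequality and a union bound over $j$, $c$ and the sample size bound the failure probability by $KNT\cdot2(KT)^{-4}\le2/(K^3T^2)$. For sample size zero the required inequality always holds.

Let $\tilde c$ be a minimizer in the definition of $\OPT(p)$, rounded down to the grid. Write $r=\sum_jr_{t,j}(c_{t,j})$. On $\Lambda_t$, the conditional expected cost is at most
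\begin{align*}
B(\hat p_t(c_t))+r+\lambda\|c_t\|_1
&\le B(\bar p_t(c_t))+2r+\lambda\|c_t\|_1\\
&\le B(\bar p_t(\tilde c))+\lambda\|\tilde c\|_1+\eps+2r\\
&\le B(p(\tilde c))+\lambda\|\tilde c\|_1+\eps+2r
\ \le\ \OPT(p)+KL/N+\eps+2r.
\end{align*}
The initial bound is Lemma~\ref{lem:bayes}(a). The first inequality uses the symmetry and Lipschitz property of $B$, and the second is Lemma~\ref{lem:select}. The third uses Lemma~\ref{lem:bayes}(b) and $\bar p_{t,j}(c)-\half\ge|p_j(c)-\half|$. The last uses the Lipschitz properties of $B$ and $p_j$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:moments}]
(a) Fix a subfamily $\mathcal M$ of triples that covers every element once. For $S\subseteq I$, let $\nu_S$ be the number of $\tau\in\mathcal M$ with $S\subseteq S_\tau$. Define integers $z_U$ for $U\subseteq I$ as follows. If $|U|>D$, let $z_U=1$ when $U=S_\tau$ for some $\tau\in\mathcal M$, and $z_U=0$ otherwise. If $|U|\le D$, let
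\[
z_U=-\sum_{U\subseteq S\subseteq I,\ |S|\le D}(-1)^{|S\setminus U|}\nu_S.
\]
Then $|z_U|\le m2^{6D}=H$, and $z_{S_e}=-\nu_{S_e}=-1$ by~\eqref{eq:incidence}. Hence $x_{U^\pm}=x^0_{U^\pm}\pm z_U$ defines a jury, and $\sum_U|z_U|\le n$.

For $W\subseteq I$ with $|W|\le D$, M\"obius inversion gives $\sum_{U\supseteq W,\,|U|\le D}z_U=-\nu_W$, and therefore $\sum_{U\supseteq W}z_U=0$. It follows that
\begin{equation}\label{eq:annihilate}
\sum_Uz_U\,f(\one_U)=0\qquad\text{for every polynomial $f$ of degree at most }D.
\end{equation}
Put $y_U=\alpha_{d-1}+\sum_{i\in U}\alpha_i$. By~\eqref{eq:logcos},
\[
g_x(\alpha)=-\sum_{k=2,4,\dots}\gamma_k2^k\sum_Uz_U\big[(y_U+\alpha_0)^k-y_U^k\big].
\]
The bracket is a polynomial in $\one_U$ of degree at most $k-1$, so the terms with $k\le D+1$ vanish by~\eqref{eq:annihilate}. The bracket is also at most $k|\alpha_0|\|\alpha\|_1^{k-1}$ in absolute value. Since $D$ is odd and $k\gamma_k\le1$,
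\[
|g_x(\alpha)|\le2n|\alpha_0|\sum_{k\ge D+3}(2\|\alpha\|_1)^{k-1}\le4n|\alpha_0|(2\|\alpha\|_1)^{D+2}.
\]

(b) Fix a jury $x$ and consider the triples $\tau$ with $x_{S_\tau^+}=1$. Some element $e$ belongs to a number $l\ne1$ of them. Let $S=S_e\cup\{0\}$, whose size $k=D+1$ is even. By~\eqref{eq:incidence} and the table of types,
\[
\sum_v(x_v-x_v^0)\prod_{i\in S}v_i=l-1\ne0.
\]
Let $\alpha$ be uniform on the cube, and consider $\E\big[g_x(\alpha)\prod_{i\in S}\mathrm{sign}(\alpha_i)\big]$. Among the monomials of degree at most $k$, only $\prod_{i\in S}\alpha_i$ contributes to this expectation. Its coefficient in $g_x$ is $-\gamma_k2^kk!\,(l-1)$, and $\E|\alpha_i|=\theta/(2d)$. Its contribution thus has absolute value at least
\[
\gamma_k\frac{k!}{d^k}\theta^k\ge4^{-k}e^{-d}\theta^k\ge2^{-2d}\theta^k,
\]
where we used $d^k/k!\le e^d$ and $2k\le d/2$. As $\|\alpha\|_1\le\theta$, the terms of degree at least $k+2$ contribute at most $n(2\theta)^{k+2}\le2^{-20d}\theta^k$. Hence $\E|g_x(\alpha)|\ge2^{-2d-1}\theta^k$.
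\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:gap}]
We begin with two observations. First, let $u\notin G$. Then $\|\alpha(u)\|_2^2\ge1/(dn^2)$, so $|\phi_x|$ and $|\phi_0|$ are at most $e^{-Q/(dn^2)}\le\exp(-2^{18d})$. Also $1/n<\|\alpha(u)\|_1\le b^d|u|$, so $1/\sin^2u\le(2nb^d)^2=2^{\scO(d^2)}$. Since $1/\Gamma=2^{\scO(d^2)}$ and $m$ is large,
\begin{equation}\label{eq:tail}
\frac{|\phi_x-\phi_0|}{\sin^2u}\le\Gamma\qquad\text{outside }G.
\end{equation}
By~\eqref{eq:bregman}, it suffices to show that $J(x)\le\Gamma$ for some jury in a yes-instance, and that $J(x)\ge21\Gamma$ for every jury in a no-instance.

Second, let $\Psi(\alpha)$ be a linear combination of the functions $e^{2\mathrm i\langle k,\alpha\rangle}$ with $k\in\Z^d$ and $\|k\|_\infty<b$. For such $k$, the equation $\sum_ik_ib^i=0$ forces $k=0$. Therefore
\begin{equation}\label{eq:torus}
\frac1\pi\int_{-\pi/2}^{\pi/2}\Psi(\alpha(u))\,du=\frac1{\pi^d}\int_{[-\pi/2,\pi/2]^d}\Psi(\alpha)\,d\alpha.
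\end{equation}
We will also use that, for $|g|\le1$,
\[
g^2/3\le e^g-1-g\le g^2\qquad\text{and}\qquad|g|/2\le|e^g-1|\le2|g|.
\]

\emph{Yes-instance.} Take the jury of Lemma~\ref{lem:moments}(a). We have $\alpha_0(u)^2=u^2\le4\sin^2u$ and $\|\alpha\|_1^2\le4d\sum_i\sin^2\alpha_i$. On $G$, the integrand of $J(x)$ is thus at most
\[
\Psi(\alpha)=64n^2\Big(16d\sum_i\sin^2\alpha_i\Big)^{D+2}\prod_i(\cos\alpha_i)^{2Q}.
\]
This function is nonnegative everywhere, and its frequencies satisfy $\|k\|_\infty\le Q+D+2<b$. By~\eqref{eq:torus},
\begin{align*}
J(x)&\le64n^2(16d)^{D+2}\,\pi^{-d}\int_{\mathbb R^d}\|\alpha\|_2^{2D+4}e^{-Q\|\alpha\|_2^2}\,d\alpha\\
&=64n^2(16d)^{D+2}\,\pi^{-d/2}Q^{-d/2-D-2}\prod_{l=0}^{D+1}\Big(\frac d2+l\Big)\\
&\le64n^2(16\theta^2)^{D+2}Q^{-d/2}
\ \le\ 2^{9d}\theta^{2D+4}Q^{-d/2}=\Gamma.
\end{align*}
Here we used $d/2+D+1\le d$, $d^2/Q=\theta^2$ and $4D+14\le3d$.

\emph{No-instance.} On $G$ we have $0<\phi_0\le1$ and $\sin^2u\le1$, so the integrand of $J(x)$ is at least $\phi_0^2(e^{g_x}-1)^2/12=(\phi_x-\phi_0)^2/12$. Outside $G$, the last expression is at most $\Gamma$ by~\eqref{eq:tail}. The frequencies of $(\phi_x-\phi_0)^2$ satisfy $\|k\|_\infty\le2(Q+n)<b$, so~\eqref{eq:torus} gives
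\[
J(x)+\Gamma\ge\frac1{12\pi^d}\int_{[-\pi/2,\pi/2]^d}(\phi_x-\phi_0)^2\,d\alpha.
\]
Restrict this integral to the cube $[-\theta/d,\theta/d]^d$, whose volume is $2^dQ^{-d/2}$. On the cube, $\phi_0\ge\exp(-2d-4n\theta^2)\ge e^{-2d-1}$ and $|\phi_x-\phi_0|\ge\phi_0|g_x|/2$. Lemma~\ref{lem:moments}(b) and Jensen's inequality yield
\[
J(x)+\Gamma\ge\frac1{48}\Big(\frac2\pi\Big)^dQ^{-d/2}e^{-4d-2}\,2^{-4d-2}\theta^{2D+2}
\ge2^{-11d-11}\theta^{2D+2}Q^{-d/2}\ge4^d\,\Gamma,
\]
where we used $d\ge8$. In particular, $J(x)\ge21\Gamma$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:reduction}]
Let $K_0=2Qd+n$ and $\Omega=4K_0b^{d-1}$. There are at most $K_0$ experts in the supply and among the free experts together, and every weight is at most $4b^{d-1}$. For any jury, and for the reference, the total weight including the free experts is at most $\Omega$. We choose $C_1$ so large that $K\ge13K_0$.

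\emph{Bounds on the prices.} The integrand defining $\rho_v$ is nonnegative. If $|u|\le1/\Omega$, then $\|\alpha(u)\|_1\le2b^{d-1}/\Omega\le1/n$, so $u\in G$. For such $u$ we also have $\phi_0=\E\cos(u\Sigma_{x^0})\ge\half$ and $-\ln\cos(\omega_vu)\ge\omega_v^2u^2/2$. Every type has $v_{d-1}=1$, so $\omega_v\ge2b^{d-1}$. Hence
\[
\rho_v\ge\frac{\omega_v^2}{2\pi\Omega}\ge\frac{\omega_v}{4\pi K_0}\ge\frac{\omega_v}K.
\]
On $G$ we have $\cos(\omega_vu)\ge\half$, so $-\ln\cos(\omega_vu)\le2(1-\cos\omega_vu)$. By~\eqref{eq:fejer}, $\rho_v\le2\omega_v$.

\emph{Computing the prices.} The function $\|\alpha(u)\|_1$ is piecewise linear with $\scO(b^d)$ pieces, so $G$ is an explicit union of $2^{\scO(d^2)}$ intervals. On these intervals, the integrand of $\rho_v$ and its derivative are bounded by $2^{\scO(d^2)}$, the singularity at $u=0$ being removable. Riemann sums therefore give rationals $\tilde\rho_v\in[\rho_v,\rho_v+\Gamma/n]$ with $\scO(d^2)$ bits in time $2^{\scO(d^2)}$. Within the same time bound, $\E|\Sigma_{x^0}|$ can be computed exactly by convolution.

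\emph{The instance.} Set $\eta=\Gamma/(2K\Omega^2)$ and $\zeta=\eta\Gamma$, so that $\zeta\ge2^{-\scO(d^2)}/K$. A free expert of weight $b^i$ has the constant productivity $\half(1+\eta b^i)$. For each type $v$ we create $\bar x_v$ experts with productivity
\[
p(c)=\frac12+\frac{\eta\omega_v}2\min\Big\{1,\frac c{\bar c_v}\Big\},\qquad\bar c_v=\frac{K\eta\tilde\rho_v}2.
\]
We add experts of constant productivity $\half$ until there are $K$ in total. All values lie in $[\half,1]$. The bounds on the prices show that $\bar c_v\le\frac32K\eta\Omega\le1$, and that the slope $\omega_v/(K\tilde\rho_v)$ is at most $1$.

By Lemma~\ref{lem:bayes}(b), the objective defining $\OPT(p)$ is concave on $[0,\bar c_v]$ in the payment to one expert of type $v$, and it is increasing beyond $\bar c_v$. Moving one payment at a time, we find a minimizer that pays each such expert either $0$ or $\bar c_v$, and pays nothing to the experts of constant productivity. Thus $\OPT(p)$ is the optimum of a penalized jury selection instance, in which type $v$ has price $\lambda\bar c_v=\eta\tilde\rho_v/2$. The free experts have price zero, and hiring them never hurts.

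\emph{The cost of a jury.} Fix a jury $x$. Write the accuracies as $q_j=\half(1+\eta\omega_j)$, with $\omega_j=0$ for the experts of accuracy $\half$. Expanding $P_q(z)=2^{-K}\prod_j(1+\eta\omega_jz_j)$ gives
\[
B(q)=\frac12-\frac14\sum_z|P_q(z)-P_q(-z)|
=\frac12-\frac12\,\E\Big|\sum_{S\subseteq[K],\ |S|\text{ odd}}\ \prod_{j\in S}\eta\omega_j\sigma_j\Big|.
\]
The singletons contribute $\eta\Sigma_x$. The other sets contribute at most $\sinh(\eta\Omega)-\eta\Omega\le(\eta\Omega)^2\le\zeta/2$ in absolute value. Using $\tilde\rho_v$ in place of $\rho_v$ changes the total price by at most $\zeta/2$. The cost of $x$ is therefore within $\zeta$ of $\half+\frac\eta2F(x)$.

Let $V_0=\half+\frac\eta2F(x^0)$. By Lemma~\ref{lem:gap}, $\OPT(p)\le V_0+2\zeta$ in a yes-instance and $\OPT(p)\ge V_0+9\zeta$ in a no-instance. The rational number
\[
V^\star=\frac12+\frac\eta2\Big(\sum_v\tilde\rho_vx^0_v-\E|\Sigma_{x^0}|\Big)+2\zeta
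\]
lies in $[V_0+2\zeta,V_0+3\zeta]$, and so has the required property. Since $d=\scO(\ln m)$, the bounds on $\zeta$ and on the running time hold for a large enough $C_1$.
\end{proof}

\end{document}
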